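\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MN}{M^{(N)}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Time-uniform approximation by packets]{Time-Uniform Approximation of
Smooth Primitive Synchronous Population Models by $O(\sqrt{N\log N})$ Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean field approximation of a population of $N$ synchronous objects, and
its refinements in powers of $1/N$, can fail at large times when the limiting
dynamics has several attractors or is not exponentially stable. We give an
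approximation that needs no assumption on this dynamics. It replaces the $N$
objects by $O(\sqrt{N\log N})$ packets with explicit transition probabilities.

We assume that the transition matrix of an object is smooth, that each entry
is identically zero or everywhere positive, and that its graph is primitive.
For any prescribed $k$, the packets then give the expectation of any smooth
observable with error $O(N^{-k})$. This holds in steady state and, for initial
states away from the boundary, uniformly over all times. They also give the
whole law of the population, from every initial state and at all times after
a fixed delay. For this last task their number of states has the optimal order,
under an invertibility condition on the mean field map. The main tool is a
bound for arbitrary finite Markov chains: a relative error $\varepsilon$ on
the transition probabilities of a chain with $q$ states changes its law by
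$O(q^6\varepsilon)$ at all times, however slowly it mixes.
\end{abstract}

\maketitle

\section{Introduction}

A synchronous population model consists of $N$ identical objects with $n$
local states. At each tick of a common clock all objects move at once, with
probabilities that depend on the fraction of objects in each state. These
fractions form a Markov chain $\MN(t)$ with of the order of $N^{n-1}$ states,
which quickly puts an exact analysis out of reach.

Mean field approximation replaces this chain by a deterministic
recursion~\cite{LMM}. Gast, Latella and Massink~\cite{GLM} computed the $1/N$
term of the resulting error. Their refinement is valid at each fixed time. It
is also valid in steady state if the recursion has an exponentially stable
fixed point that attracts every trajectory. They exhibit two ways in which it
breaks down otherwise. With several basins of attraction, fluctuations carry
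the population to another attractor. With a neutral fixed point, their
computations indicate a steady-state error of order $1/\sqrt N$.

These examples raise a general question. Can a synchronous population be
replaced by a much smaller system that is accurate at all times, without
knowing anything about its mean field dynamics? The difficulty is that the
long-run behaviour may be decided by events of probability $e^{-cN}$. An
approximation whose total variation error is $N^{-100}$ per step can miss such
events entirely.

\paragraph*{Contributions}
We answer this question for models that are smooth and have a fixed primitive
transition graph (Assumption~(A) in Section~\ref{sec:model}). This assumption
excludes absorbing states. It allows any number of attractors, which may be
neutral, periodic, quasi-periodic or chaotic.

The approximation is easiest to describe when an integer $L$ divides $N$. Run
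the original model, but condition each step on the event that the number of
objects making each local transition is a multiple of $N/L$. The objects then
move in $L$ \emph{packets}. We prove the following.
\begin{itemize}
\item Under (A), for each $k$, a number $L=O(\sqrt{N\log N})$ of packets gives
$\E[h(\MN(t))]$ within $O(N^{-k})$, uniformly in $t$. Here $h$ is smooth and
the initial state stays away from the boundary. After a fixed delay, the
packets give the whole law of $\MN(t)$ to this accuracy, from every initial
state (Theorem~\ref{th:main}).
\item Under (A), they give every steady-state probability with
\emph{relative} error $O(N^{-k})$, including the exponentially small ones
(Theorem~\ref{th:steady}).
\item For every Markov chain with $q$ states, an entrywise relative
perturbation of size $\varepsilon$ changes the law at any time by
$O(q^6\varepsilon)$ (Theorem~\ref{th:pert}). This bound takes the place of the
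usual stability hypothesis.
\item The packet chain has $O((N\log N)^{(n-1)/2})$ states. If the $t$-th
iterate of the mean field map has an invertible Jacobian somewhere, no linear
model of smaller order gives the law at time $t$ from all initial states with
polynomially small error (Theorem~\ref{th:lower}).
\end{itemize}
Unlike the refined mean field approximation, the packet chain grows with $N$.
Its size is, up to logarithms, the square root of that of the original chain.

\paragraph*{Related work}
Refined approximations were introduced for asynchronous models in~\cite{GV},
taken to second order in~\cite{GBT}, and extended to heterogeneous populations
in~\cite{AG,Ying}. These results concern a finite horizon or assume a stable
equilibrium.

For several attractors, large deviation theory gives the exponential order of
the relevant times~\cite{YS}. The closest time-uniform result is due to
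Berglund~\cite{Be}. He reduces a noisy map, whose limit sets are finitely many
linearly stable or unstable fixed points, to a chain on the stable ones. That
chain is much smaller than ours, but its transition probabilities are defined
implicitly and are estimated only on the logarithmic scale. Prefactors have
been obtained in more specific settings, formally for one-dimensional
maps~\cite{DG} and rigorously for double-well diffusions~\cite{EK}. Gaussian
approximations such as~\cite{CFM} can be written down for any dynamics, but
replacing the noise by a Gaussian generally changes the exponential rate of
rare events; see~\cite{DSS}.

The square-root scale appears in the work of Spence, Zeng, Mostafavi and
Pritchard~\cite{SZMP}. They show that one step of the two-type Wright--Fisher
chain is close in total variation to a matrix of rank $O(\sqrt N)$. Such an
absolute bound does not by itself control large times. Our comparison over a
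bounded number of steps is relative. It uses the classical accuracy of the
trapezoidal rule~\cite{TW} and the standard device of almost analytic extension.

Entrywise relative perturbation bounds are known for stationary and exit
distributions~\cite{OC,SV}. The time-uniform bounds of~\cite{Mi} depend on the
rate of mixing. We know of no earlier time-uniform bound that is polynomial in
the number of states and independent of the chain. We pass from generating
functions to powers as in the proof of the Kreiss matrix theorem by LeVeque
and Trefethen~\cite{LT} and Spijker~\cite{Sp}.

\paragraph*{Outline}
Section~\ref{sec:prelim} defines the model and its approximation.
Section~\ref{sec:main} states and proves the main results.
Section~\ref{sec:examples} discusses the models covered.
Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

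\subsection{Notations}

Let $n\ge2$ and $d=n-1$. We write $\U$ for the unit simplex of $\R^n$, and
identify it with a subset of $\R^d$ through the first $d$ coordinates. For an
integer $L\ge1$ and for $\eta>0$, let
\[
\U_L=\U\cap L^{-1}\Z^n,\qquad \Omega_\eta=\{m\in\U:\ \min_i m_i\ge\eta\}.
\]
Smooth means $C^\infty$. For real $u\ge0$, $u!$ is the value of Euler's Gamma
function at $u+1$. The norm of a matrix is
$\|A\|=\max_x\sum_y|A(x,y)|$, and $\one$ is the vector of ones.

To extend functions from $\U_L$ to $\U$, fix a real Schwartz function $\psi$
on $\R^d$ with the following properties. Its Fourier transform
$\hat\psi(\xi)=\int\psi(x)e^{-\ii\xi\cdot x}dx$ equals $1$ on
$[-\pi/2,\pi/2]^d$, vanishes outside $(-3\pi/2,3\pi/2)^d$, and satisfies
$\sum_{l\in\Z^d}\hat\psi(\xi+2\pi l)=1$. Put
\[
\mathcal I_Lu(x)=\sum_{y\in\U_L}\psi(L(x-y))\,u(y).
\]
The last property gives $\psi(0)=1$ and $\psi=0$ on $\Z^d\setminus\{0\}$, so
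$\mathcal I_Lu=u$ on $\U_L$.

\subsection{Synchronous Mean Field Model}\label{sec:model}

We use the model of~\cite{GLM,LMM}. For each $m\in\U$, $\K(m)$ is an
$n\times n$ stochastic matrix. Given $\MN(t)=m$, the objects move
independently, and an object in state $i$ goes to state $j$ with probability
$\K_{ij}(m)$. We denote by $P$ the transition matrix of $\MN$ on $\U_N$. The
mean field map is $\Phi_1(m)=m\K(m)$, and $\Phi_t$ is its $t$-th iterate.

\begin{quotation}
\noindent\textbf{Assumption (A).} The function $\K$ is smooth on $\U$. There is
a set $\Ed$ of directed edges, loops being allowed, such that $\K_{ij}>0$ on
$\U$ if $(i,j)\in\Ed$, and $\K_{ij}\equiv0$ otherwise. There is an $r\ge1$ such
that for all $i,j$ some walk of length $r$ in $\Ed$ leads from $i$ to $j$.
\end{quotation}

Such walks then exist for every length $s\ge r$. We put $b=|\Ed|-n$, and let
$\kappa>0$ be the minimum of $\K_{ij}(m)$ over $(i,j)\in\Ed$ and $m\in\U$.

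\subsection{Packet Model}

A \emph{flow} is a probability vector $f=(f_{ij})_{(i,j)\in\Ed}$. Its source is
$m_i=\sum_jf_{ij}$ and its target is $m'_j=\sum_if_{ij}$. Its weight is
\begin{equation}\label{eq:weight}
w(f)=\prod_{i=1}^n(Nm_i)!\prod_{(i,j)\in\Ed}
\frac{\K_{ij}(m)^{Nf_{ij}}}{(Nf_{ij})!}.
\end{equation}
The \emph{packet chain} with $L$ packets is the Markov chain on $\U_L$ with
matrix
\begin{equation}\label{eq:packet}
Q_L(m,m')=\frac1{Z_L(m)}\sum_{f}w(f).
\end{equation}
The sum runs over the flows from $m$ to $m'$ with entries in $L^{-1}\Z$, and
$Z_L(m)$ normalises the row. The weight involves the true size $N$; only the
grid depends on $L$. We do not require $L$ to divide $N$. By the multinomial
theorem, $Z_N=1$ and $Q_N=P$. We usually write $Q$ for $Q_L$.

\section{Time-Uniform Approximation Theorems}\label{sec:main}

\subsection{First Main Result: Transient Behaviour}

\begin{theorem}\label{th:main}
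Assume (A) and let $t_0=6r$. For every $k\ge1$ and $\eta>0$ there is a constant
$c$ such that the following holds for all large $N$ and all integers $L$ with
\begin{equation}\label{eq:range}
c\sqrt{N\log N}\le L\le N.
\end{equation}
\begin{itemize}
\item[(i)] For every smooth $h:\U\to\R$,
\[
\sup_{t\ge0}\ \max_{m\in\U_N\cap\Omega_\eta}
\Big|\E\big[h(\MN(t))\mid\MN(0)=m\big]-\mathcal I_L(Q^th)(m)\Big|=O(N^{-k}).
\]
\item[(ii)] There are stochastic matrices $F$ from $\U_N$ to $\U_L$ and $G$
from $\U_L$ to $\U_N$ such that
\[
\sup_{t\ge0}\Big(\|P^{t+t_0}-FQ^tG\|+\|Q^{t+t_0}-GP^tF\|\Big)=O(N^{-k}).
\]
\end{itemize}
The implied constants do not depend on $N$ or $L$.
\end{theorem}

The matrices $F$ and $G$ are obtained by normalising the rows
of~\eqref{eq:links} below. They are not needed to use~(i). If $m$ lies on both
grids, (i) says that the two chains started at $m$ have the same expectations
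at all times, up to $O(N^{-k})$.

The times covered include the exponentially long ones on which the population
switches between attractors. To make this explicit, let $\Delta_P(t)$ be the
largest total variation distance between two rows of $P^t$. Multiplying a
matrix on either side by a stochastic matrix does not increase the largest
distance between its rows. Hence (ii) shows that the two chains relax in the
same way.

\begin{coro}
Under the assumptions of Theorem~\ref{th:main}, uniformly in $t\ge0$,
\[
\Delta_P(t+t_0)\le\Delta_Q(t)+O(N^{-k}),\qquad
\Delta_Q(t+t_0)\le\Delta_P(t)+O(N^{-k}).
\]
\end{coro}

\subsection{Second Main Result: Steady-State}

Under (A), all entries of $P^r$ and $Q^r$ are positive, since each object or
packet can be routed to any state in $r$ steps. Let $\pi$ and $\tilde\pi$ be
the unique stationary distributions of $P$ and $Q$.

\begin{theorem}\label{th:steady}
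Under the assumptions of Theorem~\ref{th:main}, $c$ can be chosen so that the
following also holds.
\begin{itemize}
\item[(i)] For every smooth $h$, $\pi h-\tilde\pi h=O(N^{-k})$.
\item[(ii)] Uniformly in $m\in\U_N$,
$\pi(m)=(\tilde\pi G)(m)\,(1+O(N^{-k}))$.
\item[(iii)] Uniformly in $m\in\U_N\cap\U_L\cap\Omega_\eta$,
$N^d\pi(m)=L^d\tilde\pi(m)\,(1+O(N^{-k}))$.
\end{itemize}
\end{theorem}

\subsection{Third Main Result: Relative Perturbations}

The next statement is independent of the population model.

\begin{theorem}\label{th:pert}
There is an absolute constant $C$ with the following property. Let $A$ and $B$
be $q\times q$ stochastic matrices with $|B(x,y)-A(x,y)|\le\varepsilon A(x,y)$
for all $x,y$. Then
\[
\sup_{t\ge0}\|A^t-B^t\|\le Cq^6\varepsilon .
\]
\end{theorem}

The chains may be reducible or periodic. We have not optimised the exponent.
Some dependence on $q$ is necessary: a bias of order $1/q$ changes the
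stationary law of a lazy random walk on a path with $q$ vertices by a constant.

\subsection{Proofs}

We first prove Theorem~\ref{th:pert}. We then compare the two grids over a
bounded number of steps, with a small relative error on every transition
probability. Theorem~\ref{th:pert} extends this comparison to all times.

\subsubsection{Proof of Theorem~\ref{th:pert}}

We use one result on rational functions.

\begin{lemma}[Spijker~\cite{Sp}]\label{lem:spijker}
Let $R$ be a quotient of polynomials of degree at most $q$, with no pole in
$|z|\le\rho$. Then
$\int_{|z|=\rho}|R'(z)|\,|dz|\le2\pi q\max_{|z|=\rho}|R(z)|$.
\end{lemma}

By Cauchy's formula for $R'$, the Taylor coefficients of $R=\sum_tc_tz^t$
then satisfy
\begin{equation}\label{eq:coef}
|c_t|\le\frac qt\,\rho^{-t}\max_{|z|=\rho}|R(z)|\qquad(t\ge1).
\end{equation}

Call $\tau\in\{1,2,\dots\}\cup\{\infty\}$ an \emph{absorption time of order
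$q$} if $\Prob(\tau=t)=\alpha S^{t-1}\beta$ for finite $t$. Here $\alpha$ is a
probability row vector of length $q$, the matrix $S$ and the column $\beta$ are
nonnegative, and $S\one+\beta\le\one$. We set $z^\infty=0$. The following lemma
limits the cancellation in $\E[1-z^\tau]$.

\begin{lemma}\label{lem:cancel}
There is an absolute constant $C$ such that, for every absorption time $\tau$
of order $q$ and every $|z|\le1$,
\[
\E|1-z^\tau|\le Cq^4\,|1-\E z^\tau| .
\]
\end{lemma}

\begin{proof}
Write $z=\rho\omega$ with $|\omega|=1$. Replacing $(S,\beta)$ by
$(\rho S,\rho\beta)$ gives an absorption time $\tau'$ with
$\E\omega^{\tau'}=\E z^\tau$. Moreover
$\E|1-z^\tau|\le\E|1-\omega^{\tau'}|$, because
$|1-\rho^t\omega^t|\le(1-\rho^t)+\rho^t|1-\omega^t|$. We may therefore assume
that $z=e^{2\pi\ii\theta}$ with $\theta$ real.

Let $\delta=1/(200q)$. By Dirichlet's approximation theorem,
\[
\theta=\frac ap\pm\frac1{p\lambda}
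\]
with integers $a$ and $1\le p\le1/\delta$, and with
$1/\delta\le\lambda\le\infty$. Let $\langle u\rangle$ be the distance from $u$
to $\Z$, and put
\[
\mathcal A=\{\tau<\infty,\ \langle\theta\tau\rangle>\delta^2\},\qquad
\mathcal G=\{\tau<\infty,\ \tau\le\lambda/4,\ p\text{ divides }a\tau\}.
\]

We first show that
\begin{equation}\label{eq:tail}
\Prob(\lambda/4<\tau<\infty)\le3\,\Prob(\mathcal A).
\end{equation}
We may assume $\lambda<\infty$. For $j\ge1$ let
$n_j=\lceil(j-\frac12)\lambda\rceil$. There are at most $3\delta\lambda$
integers $u$ with $|u-j\lambda|\le\delta\lambda$, and each satisfies
$\lambda/4\le u-n_j\le\lambda$. Apply~\eqref{eq:coef}, with radius
$e^{-1/\lambda}$, to the rational function
\[
\zeta\mapsto\E[\zeta^{\tau-n_j};\,n_j<\tau<\infty]
=\zeta\,\alpha S^{n_j}(\mathrm{Id}-\zeta S)^{-1}\beta .
\]
This gives
\[
\Prob(|\tau-j\lambda|\le\delta\lambda)\le
12e\,\delta q\;\E[e^{-(\tau-n_j)/\lambda};\,n_j<\tau<\infty].
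\]
We have $n_1\ge\lambda/2$ and $n_{j+1}-n_j\ge\lambda/2$. The sum over $j$ of
the expectations on the right is thus at most
$3\,\Prob(\lambda/2<\tau<\infty)$. Since $36e\delta q<1/2$, at least half of
the probability of $\{\lambda/2<\tau<\infty\}$ lies on
$\{\langle\tau/\lambda\rangle>\delta\}$. The inequality
$\langle\tau/\lambda\rangle>\delta$ also holds when
$\lambda/4<\tau\le\lambda/2$. It implies $\mathcal A$, because
$\langle\tau/\lambda\rangle=\langle p\theta\tau\rangle
\le p\langle\theta\tau\rangle$. This proves~\eqref{eq:tail}.

If $\tau$ is finite, $\tau\le\lambda/4$ and $p$ does not divide $a\tau$, then
$\langle\theta\tau\rangle\ge3/(4p)>\delta^2$. Also, $\Re(1-z^\tau)$ is at least
$8\langle\theta\tau\rangle^2$ for finite $\tau$, and equals $1$ otherwise.
Hence
\[
\Prob(\mathcal G^c)\le\Prob(\tau=\infty)+4\,\Prob(\mathcal A)
\le\delta^{-4}\,\Re(1-\E z^\tau).
\]
On $\mathcal G$ we have $z^\tau=e^{\pm\ii\phi}$, with $0\le\phi\le\pi/2$ and a
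sign that does not depend on $\tau$. There,
$|1-z^\tau|\le\sqrt2\sin\phi$. Consequently
\[
\E|1-z^\tau|\le\sqrt2\,\big|\E[\Im z^\tau;\mathcal G]\big|
+2\,\Prob(\mathcal G^c)
\le\sqrt2\,|\Im\E z^\tau|+4\,\Prob(\mathcal G^c),
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pert}]
Fix a function $h$ with $|h|\le1$. For $|z|<1$ let
$g_A(x)=\sum_tz^tA^th(x)$, and define $g_B$ likewise.

Suppose first that $A$ and $B$ differ only in row $u$. The two chains have the
same law until they first visit $u$, so
$|g_A(x)-g_B(x)|\le|g_A(u)-g_B(u)|$. Let $X$ be the chain with matrix $A$
started at $u$, and let $\tau$ be its first return time to $u$. This is an
absorption time of order $q$: take for $\beta$ the column $u$ of $A$, and for
$S$ the matrix $A$ with that column set to zero. Put
\[
\varphi_A=\E z^\tau,\qquad a_A=\E\sum_{t<\tau}z^th(X_t),
\]
and define $\varphi_B,a_B$ likewise. The renewal identity
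$g_A(u)=a_A+\varphi_Ag_A(u)$ and its analogue for $B$ give
\[
(1-\varphi_A)\big(g_B(u)-g_A(u)\big)=(a_B-a_A)+(\varphi_B-\varphi_A)\,g_B(u).
\]
An excursion from $u$ uses row $u$ exactly once. Its law under $B$ therefore
has a density $1+Y$ with respect to its law under $A$, where
$|Y|\le\varepsilon$ and $\E Y=0$. By Lemma~\ref{lem:cancel},
\[
|\varphi_B-\varphi_A|=|\E[Y(z^\tau-1)]|\le Cq^4\varepsilon\,|1-\varphi_A|.
\]
Moreover,
\[
|a_B-a_A|\le\varepsilon\,\frac{1-\E|z|^\tau}{1-|z|}
\le\varepsilon\,\frac{|1-\varphi_A|}{1-|z|}.
\]
Since $|g_B|\le1/(1-|z|)$, we obtain
$|g_A-g_B|\le C'q^4\varepsilon/(1-|z|)$.

In general, replace the rows of $A$ by those of $B$ one at a time. This gives
$|g_A(x)-g_B(x)|\le C'q^5\varepsilon/(1-|z|)$. As a function of $z$,
$g_A(x)-g_B(x)$ is a quotient of polynomials of degree at most $2q$.
Applying~\eqref{eq:coef} with $\rho=t/(t+1)$ yields
$|A^th(x)-B^th(x)|\le4eC'q^6\varepsilon$ for all $t\ge1$.
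\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}

Call a quantity \emph{negligible} if for every $k$ there is a $c$ such that it
is $O(N^{-k})$ in the range~\eqref{eq:range}, uniformly in the states and times
involved. A negligible quantity remains so after multiplication by a power of
$N$. For nonnegative numbers or matrices, write $A\approx B$ if each entry of
$A$ is the corresponding entry of $B$ times $1+\varepsilon$, with $\varepsilon$
negligible. This relation is preserved by matrix products with a bounded
number of factors.

A \emph{path} of length $s$ is a sequence $f=(f(0),\dots,f(s-1))$ of flows in
which each target is the next source. Its successive states are
$m(0),\dots,m(s)$. Its weight is $w(f)=\prod_tw(f(t))$ and its \emph{action} is
\[
I(f)=\sum_{t<s}\sum_{(i,j)\in\Ed}f_{ij}(t)
\log\frac{f_{ij}(t)}{m_i(t)\K_{ij}(m(t))}.
\]
Only lengths $s\le12r$ will be used. The action is continuous and nonnegative.
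Given $m(0)$, it vanishes only on the mean field path, for which
$f_{ij}(t)=m_i(t)\K_{ij}(m(t))$.

By Stirling's formula, $w=N^{O(1)}e^{-NI}$ uniformly over all paths. On compact
sets of paths with positive entries we have, more precisely,
\begin{equation}\label{eq:stirling}
w=N^{-sb/2}a_N\,e^{-NI}.
\end{equation}
Here $a_N$ is bounded away from zero, and $a_N$ and each of its derivatives are
bounded, uniformly in $N$.

For $s\ge r$, let $I_*(x,y)$ be the least action of a path of length $s$ from
$x$ to $y$. We first show that minimising paths avoid the boundary. They need
not be unique or nondegenerate.

\begin{lemma}\label{lem:repulsion}
Let $r\le s\le12r$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are $\gamma,c_1>0$ such that every path
from $x\in\Omega_\eta$ to $y\in\Omega_\eta$ with an entry at most $3\gamma$
has action at least $I_*(x,y)+c_1$.
\item[(b)] There are $\eta_0,c_1>0$ such that every path from $x\in\U$ to
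$y\in\U$ with $m(t)\notin\Omega_{\eta_0}$ for some $r\le t\le s-r$ has action
at least $I_*(x,y)+c_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be the path from $x$ to $y$ that spreads the mass $x_iy_j$ uniformly
over all walks of length $s$ from $i$ to $j$. Let $f$ be a minimiser, with
states $m(t)$. The action equals
$\sum f_{ij}\log f_{ij}-\sum m_i\log m_i$ plus a smooth function. Hence, as
$\epsilon\downarrow0$,
\[
I((1-\epsilon)f+\epsilon g)-I(f)
=\epsilon\log\epsilon\sum_{t,i,j:\ f_{ij}(t)=0<m_i(t)}g_{ij}(t)+O(\epsilon).
\]
By minimality the last sum is zero. In other words, $m_i(t)>0$ and
$g_{ij}(t)>0$ imply $f_{ij}(t)>0$. By induction on $t$, $f$ is positive along
every walk from the support of $x$ to the support of $y$.

If $x$ and $y$ are interior, these walks use every edge at every time. For
arbitrary $x$ and $y$, they visit every state at every time $t\in[r,s-r]$. Thus
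minimisers have no zero entry in case~(a), and no zero $m_i(t)$ at these times
in case~(b).

A nonempty polytope depends continuously on the right-hand sides of its
defining constraints~\cite[Chapter~10]{Sch}. So $I_*$ is continuous, and so is
the excess $I(f)-I_*(m(0),m(s))$. Both statements now follow by compactness.
\end{proof}

The next lemma is the source of the scale $\sqrt{N\log N}$.

\begin{lemma}\label{lem:fourier}
Let $V\subset\R^D$ be compact. Let $a$ and $J$ be smooth near $V$, with $a$
supported in $V$, $J$ real, and $J\ge J_*$ on $V$. For every $k$ there are
$c,C$ such that, for $N\ge2$ and $|\xi|\ge c\sqrt{N\log N}$,
\[
\Big|\int a(v)e^{-NJ(v)+\ii\xi\cdot v}\,dv\Big|
\le CN^{-k}(1+|\xi|)^{-D-1}e^{-NJ_*}.
\]
The constant $c$ depends only on $k$, $D$ and a bound on the second derivatives
of $J$. The constant $C$ depends also on the volume of $V$ and on bounds for
finitely many derivatives of $a$ and $J$.
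\end{lemma}

\begin{proof}
We may take $J_*=0$. Let $\partial$ be the derivative in the direction
$\xi/|\xi|$. If $|\xi|\ge N^2$, then $j$ integrations by parts give the bound
$O((N/|\xi|)^j)=O(|\xi|^{-j/2})$, which suffices for large $j$. If
$|\xi|<N^2$, it suffices to bound the integral by an arbitrary negative power
of $N$.

For a function $g$ and real $\sigma$, put
$g_\sigma=\sum_{l\le j}(\ii\sigma)^l\partial^lg/l!$. Then
$(\partial_\sigma-\ii\partial)g_\sigma=O(\sigma^j)$. Consider
\[
\Lambda(\sigma)=\int a_\sigma\,e^{-NJ_\sigma}\,
e^{\ii\xi\cdot v-\sigma|\xi|}\,dv,
\qquad0\le\sigma\le\sigma_0=\sqrt{\log N/N}.
\]
We have $\Re J_\sigma\ge-C_2\sigma^2-O(\sigma^4)$, where $C_2$ depends only on
the second derivatives of $J$. Hence $|e^{-NJ_\sigma}|=O(N^{C_2})$ and
$\Lambda(\sigma_0)=O(N^{C_2-c})$.

The integral of a $\partial$-derivative vanishes. We may therefore compute
$\Lambda'(\sigma)$ by applying $\partial_\sigma-\ii\partial$ to the integrand.
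This operator annihilates the last exponential, so
$\Lambda'(\sigma)=O(N^{C_2+1}\sigma_0^j)$. Taking $c$ and $j$ large gives the
required bound on $\Lambda(0)$.
\end{proof}

By Poisson summation, the function $g=ae^{-NJ}$ thus satisfies
\begin{equation}\label{eq:poisson}
L^{-D}\sum_{v\in L^{-1}\Z^D}g(v)-\int g=e^{-NJ_*}\times\text{(negligible)}.
\end{equation}
The same holds if we sum over some coordinates and integrate over the others:
one then keeps only the frequencies that vanish in the integrated coordinates.

To apply this to paths we need coordinates. Take $m(0)\in\R^d$ and, for each
$t$ and $i$, all but one of the entries $f_{ij}(t)$. Every entry is an affine
function of these $d+sb$ coordinates with integer coefficients, and conversely.
So, for every $L$, the paths with entries in $L^{-1}\Z$ are those with
coordinates in $L^{-1}\Z$.

For $s\ge r$, the linear part of $f\mapsto(m(0),m(s))$ maps $\Z^{d+sb}$ onto
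$\Z^{2d}$. Indeed, a walk from $i$ to $j$ is an integer path whose endpoints
are the $i$-th and $j$-th vertices of $\U$. After an integer affine change of
coordinates with determinant $\pm1$, we can therefore write a path as
$(x,y,v)$, with $x=m(0)$, $y=m(s)$ and $v\in\R^{sb-d}$. Define
\[
p_s(x,y)=N^{sb}\int w(x,y,v)\,dv,
\]
the integral being over the paths from $x$ to $y$. The measure $dv$ does not
depend on the choice of such coordinates. Cutting a path in two shows that
\begin{equation}\label{eq:CK}
p_{s+s'}(x,z)=\int_\U p_s(x,y)\,p_{s'}(y,z)\,dy\qquad(s,s'\ge r).
\end{equation}
For smooth $h$ and any $s\ge0$, let $H_s(x)$ be the integral of
$N^{sb}w(f)h(m(s))$ over the paths starting at $x$. Thus $H_0=h$, and
$H_s(x)=\int p_s(x,y)h(y)\,dy$ for $s\ge r$.

Finally, let $\chi_\gamma$ be a smooth function of the path with values in
$[0,1]$. It is chosen to vanish if some entry is at most $\gamma$, and to equal
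$1$ if all entries are at least $2\gamma$.

\begin{lemma}\label{lem:Z}
We have $Z_L(m)=e^{o(N)}$ uniformly on $\U_L$. For each $\gamma>0$,
$Z_L(m)\approx(L/N)^b$ on $\U_L\cap\Omega_\gamma$.
\end{lemma}

\begin{proof}
The sum $Z_L(m)$ has polynomially many terms, each at most $N^{O(1)}$. One of
its flows is within $O(1/L)$ of the mean field flow, and so has action $o(1)$.
This gives the first claim.

For $m\in\Omega_\gamma$, the entries of the mean field flow are at least
$\gamma\kappa$. Inserting the cutoff $\chi_{\gamma\kappa/3}$ therefore changes
the sum and the integral of $w$ over the flows with source $m$ by exponentially
small amounts. By~\eqref{eq:stirling} and~\eqref{eq:poisson},
$(N/L)^bZ_L(m)$ differs negligibly from
\[
N^b\int w=\prod_{i=1}^n\Theta\big(Nm_i,(\K_{ij}(m))_{j:(i,j)\in\Ed}\big),
\]
where, for a positive probability vector $\alpha$,
\[
\Theta(\nu,\alpha)=\int_{u\ge0,\ \sum_ju_j=\nu}
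\nu!\prod_j\frac{\alpha_j^{u_j}}{u_j!}\,du .
\]
Here $du$ is Lebesgue measure on all coordinates but one.

After the substitution $u=\nu v$, the phase in this integral is the relative
entropy of $v$ with respect to $\alpha$. It has a unique minimum, which is
interior and nondegenerate. By Stirling's series and Laplace's method,
$\Theta(\nu,\alpha)$ has an asymptotic expansion in powers of $1/\nu$ as the
real number $\nu$ tends to infinity, locally uniformly in $\alpha$. For integer
$\nu$, \eqref{eq:poisson} with $N=L=\nu$ and the multinomial theorem give
$\Theta(\nu,\alpha)=1+O(\nu^{-k})$ for every $k$. The expansion therefore
reduces to the constant $1$, and this estimate holds for real $\nu$ too.
\end{proof}

Fix $\eta'>0$ smaller than $\eta/3$, than $\kappa^r$, and than the constants
$\eta_0$ of Lemma~\ref{lem:repulsion}. Put $\Omega=\Omega_{\eta'}$. On either
grid, let $\Pi$ be the diagonal matrix of the indicator of $\Omega$. For
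$L_1,L_2\in\{L,N\}$ and $s\ge r$, define a matrix from $\U_{L_1}$ to
$\U_{L_2}$ by
\[
T^{(s)}_{L_1L_2}(x,y)=L_2^{-d}\,p_s(x,y)\,\one_{\{x,y\in\Omega\}} .
\]

\begin{lemma}\label{lem:block}
Let $L_1,L_2,L_3\in\{L,N\}$ and $s,s'\ge r$. As long as all lengths that
appear are at most $12r$:
\begin{itemize}
\item[(a)] $\Pi Q_{L_1}^s\Pi\approx T^{(s)}_{L_1L_1}$;
\item[(b)] $T^{(s)}_{L_1L_2}T^{(s')}_{L_2L_3}\approx T^{(s+s')}_{L_1L_3}$;
\item[(c)] $Q_{L_1}^s\Pi Q_{L_1}^{s'}\approx Q_{L_1}^{s+s'}$, and hence
$Q_{L_1}^s\Pi\one\approx\one$;
\item[(d)] on $\U_{L_1}\cap\Omega$, the differences $T^{(s)}_{L_1L_2}h-H_s$
and $Q_{L_1}^th-H_t$, for $0\le t\le12r$, are negligible.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $x,y\in\U_{L_1}\cap\Omega$ and $I_*=I_*(x,y)$. Take $\gamma$ from
Lemma~\ref{lem:repulsion}(a), applied with $\eta'$. Then $\chi_\gamma=1$ on a
ball of fixed radius around a minimiser. Integrating over a ball of radius
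$1/N$ gives
\begin{equation}\label{eq:lower}
\int\chi_\gamma w\,dv\ge N^{-O(1)}e^{-NI_*}.
\end{equation}
The probability $Q^s_{L_1}(x,y)$ is the sum of
$w(f)/\prod_{t<s}Z_{L_1}(m(t))$ over the grid paths from $x$ to $y$. By
Lemmas~\ref{lem:repulsion}(a) and~\ref{lem:Z}, inserting $\chi_\gamma$ changes
this sum by at most $e^{-N(I_*+c_1)+o(N)}$. The same is true of the integral
$p_s(x,y)$. On the support of $\chi_\gamma$, the denominator is
$\approx(L_1/N)^{sb}$. Now~\eqref{eq:stirling}, \eqref{eq:poisson}
and~\eqref{eq:lower} give
\[
Q^s_{L_1}(x,y)\approx(N/L_1)^{sb}L_1^{sb-d}\int\chi_\gamma w\,dv
\approx L_1^{-d}p_s(x,y).
\]

(b) Let $x,z\in\Omega$ and consider the paths of length $s+s'$ from $x$ to $z$.
The left side sums over the intermediate state $y\in\U_{L_2}\cap\Omega$ and
integrates over the other coordinates. By~\eqref{eq:CK}, the right side
integrates over $y$ as well. By both parts of Lemma~\ref{lem:repulsion}, we may
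insert a cutoff $\chi_\gamma$ and drop the restriction $y\in\Omega$, at a cost
of $N^{O(1)}e^{-N(I_*(x,z)+c_1)}$. We conclude by~\eqref{eq:poisson}, summing
in $y$ only, and by~\eqref{eq:lower}.

(c) Let $x,z\in\U_{L_1}$ and let $f$ be a minimising path of length $s+s'$
from $x$ to $z$. Then $L_1f$ is a flow in a network with vertices $(t,i)$, and
its supplies and demands are integers. By the integrality theorem for network
flows~\cite[Chapter~19]{Sch}, its entries can be rounded up or down to give an
integer flow with the same supplies and demands. So some grid path from $x$ to
$z$ has action $I_*(x,z)+o(1)$, and
$Q_{L_1}^{s+s'}(x,z)\ge e^{-NI_*(x,z)-o(N)}$. By
Lemma~\ref{lem:repulsion}(b), the paths removed by $\Pi$ have total probability
at most $e^{-N(I_*(x,z)+c_1)+o(N)}$.

(d) A mean field path of length $t$ that starts in $\Omega$ has entries at
least $\eta'\kappa^t$. If $t\ge r$, it ends in $\Omega_{\kappa^r}$, which lies
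in the interior of $\Omega$. Outside a fixed neighbourhood of this path, the
action is bounded away from zero, uniformly in the starting point. Up to
exponentially small errors, we may thus insert a cutoff and drop the
restriction on the endpoint. Both claims follow from~\eqref{eq:poisson} with
$J_*=0$, using Lemma~\ref{lem:Z} for the second. The function $h$ enters only
the amplitude, so the constant $c$ does not depend on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The letters (a)--(d) refer to Lemma~\ref{lem:block}. Define
\begin{equation}\label{eq:links}
F^\circ=P^r\,T^{(r)}_{NL}\,Q^r,\qquad G^\circ=Q^r\,T^{(r)}_{LN}\,P^r .
\end{equation}
By (d) with $h=1$, the rows of $T^{(r)}_{NL}$ and $T^{(r)}_{LN}$ indexed by
points of $\Omega$ have sums $\approx1$. By (c), all rows of $F^\circ$ and
$G^\circ$ then have sums $\approx1$. Normalising the rows gives stochastic
matrices $F\approx F^\circ$ and $G\approx G^\circ$.

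\emph{Part (ii).} For $0\le s<t_0$, we use (a), (b), (a) and (c) in turn:
\begin{align*}
FQ^sG&\approx P^r\,T^{(r)}_{NL}T^{(2r+s)}_{LL}T^{(r)}_{LN}\,P^r
\approx P^r\,T^{(4r+s)}_{NN}\,P^r\\
&\approx P^r\Pi P^{4r+s}\Pi P^r\approx P^{t_0+s}.
\end{align*}
Exchanging the two grids gives $GP^sF\approx Q^{t_0+s}$. In particular,
\begin{equation}\label{eq:shift}
FG\approx P^{t_0},\qquad GF\approx Q^{t_0}.
\end{equation}
These are stochastic matrices with at most $(N+1)^d$ rows. By
Theorem~\ref{th:pert}, both $\|(FG)^j-P^{jt_0}\|$ and $\|(GF)^j-Q^{jt_0}\|$ are
negligible, uniformly in $j\ge0$.

Write $t=jt_0+s$ with $0\le s<t_0$. Up to errors of negligible norm,
\[
P^{t+t_0}=(FG)^jFQ^sG=F(GF)^jQ^sG=FQ^tG .
\]
The other estimate in (ii) is symmetric.

\emph{Part (i).} We first identify $Gh$. Up to negligible errors, (c), (a)
and (b) give the first two equalities below, and (d) and (c) give the last two:
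\begin{equation}\label{eq:Gh}
Gh=Q^rT^{(r)}_{LN}P^r\Pi h=Q^rT^{(2r)}_{LN}h=Q^r\Pi Q^{2r}h=Q^{3r}h .
\end{equation}
For $x\in\Omega$, put $u_t(x)=H_t(x)$ if $t<t_0$, and
\[
u_t(x)=\sum_{y\in\U_L\cap\Omega}L^{-d}p_{2r}(x,y)\,Q^{t-2r}h(y)
\qquad\text{if }t\ge t_0 .
\]
We claim that, up to negligible errors and uniformly in $t$,
\begin{equation}\label{eq:common}
P^th=u_t\ \text{ on }\U_N\cap\Omega,\qquad
Q^th=u_t\ \text{ on }\U_L\cap\Omega .
\end{equation}
For $t<t_0$ this is (d). For $t\ge t_0$, the second equality follows from (c)
and (a). For the first, part (ii) and~\eqref{eq:Gh} replace $P^th$ by
$FQ^{t-3r}h$, and $\Pi F\approx T^{(2r)}_{NL}Q^r$ by (a) and (b).

It remains to recover $u_t$ from its values on $\U_L$. Insert a cutoff
$\chi_\gamma$ in the integrals that define $u_t$. As in
Lemma~\ref{lem:block}, this changes $u_t$ by an exponentially small amount if
$\gamma$ is small. Then multiply by a smooth function of $x$ that is supported
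in $\Omega$ and equals $1$ on $\Omega_{2\eta'}$. Call the result $\bar u_t$.

By~\eqref{eq:stirling}, $\bar u_t$ is a linear combination of functions
$x\mapsto\int a(x,v)e^{-NI(x,v)}dv$, with uniformly smooth $a$ and $I$. Since
$|Q^{t-2r}h|\le\max|h|$, the sum of the absolute values of the coefficients is
at most $N^{O(1)}$, uniformly in $t$. Apply Lemma~\ref{lem:fourier} in the
variables $(x,v)$, with $J_*=0$ and frequency $(\xi,0)$. It shows that the
Fourier transform of $\bar u_t$ has negligible $L^1$ norm on $\{|\xi|>L\}$.

By Poisson summation and the choice of $\psi$,
\[
\sum_{y\in L^{-1}\Z^d}\psi(L(x-y))\,e^{\ii\xi\cdot y}=e^{\ii\xi\cdot x}
\qquad\text{for }|\xi|\le L .
\]
The left side is uniformly bounded for all $\xi$. By Fourier inversion,
$\bar u_t(x)$ thus differs negligibly from
$\sum_y\psi(L(x-y))\bar u_t(y)$. Let $x\in\Omega_\eta\subset\Omega_{3\eta'}$.
As $\psi$ decays rapidly, the points $y\notin\Omega_{2\eta'}$ contribute
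negligibly both to this sum and to $\mathcal I_L(Q^th)(x)$. Together
with~\eqref{eq:common}, this proves (i).
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:steady}}

\begin{proof}
By the Markov chain tree theorem, the stationary probabilities of an
irreducible chain with $q$ states are proportional to sums of products of $q-1$
transition probabilities. When $q\le(N+1)^d$, the relation $\approx$ therefore
passes from matrices to their stationary distributions; compare~\cite{OC}.

Let $\pi'$ be the stationary distribution of $GF$. Then $\pi'G$ is that of
$FG$. By~\eqref{eq:shift}, $\tilde\pi\approx\pi'$ and
$\pi\approx\pi'G\approx\tilde\pi G$, which is (ii). Part (i) follows from (ii),
\eqref{eq:Gh} and $\tilde\pi Q=\tilde\pi$. Finally, Lemma~\ref{lem:block} gives
\[
\tilde\pi G\Pi\approx\tilde\pi T^{(2r)}_{LN},\qquad
\tilde\pi\Pi=\tilde\pi Q^{3r}\Pi\approx\tilde\pi T^{(2r)}_{LL}.
\]
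At a point of both grids, the two right-hand sides differ by the factor
$(L/N)^d$. This proves (iii).
\end{proof}

\section{Packet Models for Epidemics and Majority Rules}\label{sec:examples}

The SEIR model of~\cite{GLM} satisfies (A) with the parameters used there. Its
graph is a cycle with loops, and external infection keeps the probability of
exposure positive.

Every smooth map $\Psi$ from $\U$ to its interior is the mean field map of a
model that satisfies (A): take $\K_{ij}(m)=\Psi_j(m)$. One example is the
two-state majority rule with spontaneous changes of opinion,
\[
\Psi_1(m)=\gamma_1+(1-\gamma_1-\gamma_2)(3m_1^2-2m_1^3).
\]
It has two stable fixed points for small $\gamma_1,\gamma_2>0$.
Theorem~\ref{th:main} covers initial states on the boundary between their
basins, and times long enough for any number of switches between them. Other
choices of $\Psi$ give neutral fixed points, invariant circles or chaotic
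attractors.

The majority rule and the two-state example of~\cite{GLM} do not satisfy (A),
because some transition probabilities vanish on the boundary of $\U$. They do
satisfy it after a small constant is added to these probabilities and
subtracted from the diagonal. Alternatively, one can modify $\K$ only outside
some $\Omega_\eta$. The modified chain can then be coupled to the original one
until the first exit from $\Omega_\eta$. The sensor network of~\cite{GLM} is
not covered either, since its graph is reducible.

Each row of $Q$ is the convolution of $n$ explicit distributions, one for each
local state. Forming $Q$ and solving for $\tilde\pi$ by dense linear algebra
takes $O(L^{3d})$ arithmetic operations and evaluations of $\K$, powers and
factorials. The same method applied to $P$ takes $O(N^{3d})$.

\section{Lower Bound: Accuracy versus Size}\label{sec:lower}

With the smallest $L$ allowed by~\eqref{eq:range}, the matrices $FQ^tG$ have
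rank $O((N\log N)^{d/2})$. The next result shows that this order is needed
even at one fixed time. It applies for every $t$ if, for instance, $\Phi_1$ has
an interior fixed point with invertible Jacobian.

\begin{theorem}\label{th:lower}
Let $\K$ be smooth and $t\ge1$. Suppose that $D\Phi_t$ is invertible at some
interior point of $\U$. For every $k>0$ there is a $c>0$ such that, for large
$N$, every matrix $R$ with $\|P^t-R\|\le N^{-k}$ has rank at least
$c(N\log N)^{d/2}$.
\end{theorem}

\begin{proof}
We may assume $k\le1/3$. Let $\rho=N^{-1/2}\log N$. By Hoeffding's inequality
and the Lipschitz continuity of $\Phi_1$, the chain started at $x$ satisfies
$|\MN(s)-\Phi_s(x)|\le\rho$ for all $s\le t$, except on an event whose
probability is smaller than any power of $N$.

Let $\Gamma(m)/N$ be the covariance of one step from $m$. For $\xi\in\R^d$
with $|\xi|=O(\sqrt{N\log N})$, and with $\xi_n=0$, the characteristic function
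of that step is
\[
\prod_i\Big(\sum_j\K_{ij}(m)e^{\ii\xi_j/N}\Big)^{Nm_i}
=\exp\Big(\ii\xi\cdot\Phi_1(m)-\frac{\xi^T\Gamma(m)\xi}{2N}
+O\Big(\frac{|\xi|^3}{N^2}\Big)\Big).
\]
Within distance $\rho$ of $\Phi_s(x)$, linearising $\Phi_1$ and freezing
$\Gamma$ changes the exponent by $O(|\xi|\rho^2+\rho\log N)$. Induction on the
number of steps therefore gives
\begin{equation}\label{eq:char}
\E_x e^{\ii\xi\cdot\MN(t)}
=\exp\Big(\ii\xi\cdot\Phi_t(x)-\frac{\xi^TW_t(x)\xi}{2N}\Big)+O(N^{-1/3}).
\end{equation}
Here $W_t$ is the covariance of~\cite{GLM}, given by $W_0=0$ and
$W_{s+1}=\Gamma(\Phi_s(x))+A_sW_sA_s^T$ with $A_s=D\Phi_1(\Phi_s(x))$.

Let $\beta$ be a large constant, $\delta=\beta(N\log N)^{-1/2}$ and
$J=\lfloor\rho/\delta\rfloor$. Fix a closed interior ball on which $\Phi_t$ is
bi-Lipschitz with invertible Jacobian. In this ball choose points $x_\alpha$
such that the balls $B_\alpha$ of radius $(\sqrt d+2)\rho$ around
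$\Phi_t(x_\alpha)$ are disjoint. There is room for at least a constant times
$\rho^{-d}$ such points.

For $j\in\{0,\dots,J-1\}^d$, let $x_{\alpha j}$ be a point of $\U_N$ nearest
to $x_\alpha+\delta D\Phi_t(x_\alpha)^{-1}j$. Then
$\Phi_t(x_{\alpha j})=\Phi_t(x_\alpha)+\delta j+O(\rho^2)$. In particular, the
chain started at $x_{\alpha j}$ is in $B_\alpha$ at time $t$, outside the
exceptional event above. For $l\in\{0,\dots,J-1\}^d$, put
\[
\xi_l=\frac{2\pi l}{J\delta},\qquad
g_{\alpha l}(y)=\one_{B_\alpha}(y)\,e^{\ii\xi_l\cdot(y-\Phi_t(x_\alpha))}.
\]
Let $X$ be the square matrix with entries $(Rg_{\alpha'l})(x_{\alpha j})$. Let
$X_0$ be the block diagonal matrix whose block $\alpha$ has entries
\[
e^{2\pi\ii\,l\cdot j/J}\exp\big(-\xi_l^TW_t(x_\alpha)\xi_l/(2N)\big).
\]
Since $\sum_{\alpha,l}|g_{\alpha l}|\le J^d$, the hypothesis
and~\eqref{eq:char} give $\|X-X_0\|=O(J^dN^{-k})$.

Each block of $X_0$ is a discrete Fourier matrix times a diagonal matrix. The
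diagonal entries are at least $N^{-C/\beta^2}$, with $C$ independent of
$\beta$. Hence $\|X_0^{-1}\|\le N^{C/\beta^2}$. Choose $\beta$ with
$C/\beta^2\le k/2$. As $J\le(\log N)^{3/2}$, the matrix $X$ is then invertible
for large $N$. The rank of $R$ is at least the size of $X$, which is at least a
constant times $\rho^{-d}J^d\sim\delta^{-d}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For smooth synchronous models with a fixed primitive transition graph,
$O(\sqrt{N\log N})$ packets reproduce a population of $N$ objects at all time
scales, to any prescribed polynomial accuracy. The proof uses no information
about attractors. It combines a relative comparison over a few steps with a
general time-uniform perturbation bound for Markov chains.

Three questions remain. Models with absorbing states are not covered, and
presumably need a finer grid near the boundary. The constant
in~\eqref{eq:range} comes from a compactness argument, and we have not tested
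numerically how small $L$ can be taken for moderate $N$. Finally,
Theorem~\ref{th:lower} concerns the whole law of the population. It leaves open
how far the size can be reduced for a single smooth observable.

\end{document}
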